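# A square-root law for learning the $Q$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cognitive diagnosis models link test items to latent attributes through a binary $Q$-matrix. The general theorems on learning this matrix in the DINA model use the joint distribution of all the responses. We determine how much of that distribution is needed. Suppose that there are $k$ attributes and that no item requires more than $w$ of them. With known guessing probabilities, every $Q$-matrix identified by the full distribution is already identified by the margins of order $\lfloor\sqrt k\rfloor+2w^2+1$, whatever the number of items. No $Q$-matrix is identified by margins of order below $(1-o(1))\sqrt k/w$. Both leading constants are attained, and for complete matrices with known item parameters we find the exact worst-case order. When the guessing probabilities are also unknown, order $2\sqrt k+4w+1$ suffices for every jointly identifiable model.

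## 1. Introduction

A diagnostic test is meant to reveal which of several skills, or attributes, a subject has mastered. Its design is summarized by the $Q$-matrix [15], an $m\times k$ binary matrix whose $i$th row lists the attributes required by item $i$. In the DINA model [8], the chance of a correct answer takes one of two values, according to whether the subject has all the required attributes. The matrix supplied by test developers may be wrong, so one would like to learn it from the responses.

Liu, Xu and Ying [12] showed that this is possible. Their estimator matches the observed proportions of correct answers to sets of items with the proportions predicted by a matrix $T$. They proved consistency when $Q$ contains an identity matrix, each attribute is used at least twice, the guessing probabilities are known, and $T$ is *saturated*, meaning that it has a row for each of the $2^m-1$ sets of items. Unknown guessing probabilities were treated in [2, 17]. Gu and Xu [4] found necessary and sufficient conditions for identifying $Q$ jointly with all other parameters. Lin and Xu [10] recently characterized identifiability in the noiseless model without an identity submatrix, and gave sufficient conditions in the presence of noise. All these theorems compare full response distributions. Methods based on a few responses at a time exist for related models, under further assumptions such as independent latent variables [7].

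Saturation can rarely be achieved. With forty items, $T$ has more than $10^{12}$ rows. In a matrix-sampled assessment, where each subject receives a short booklet, the high-order margins are not observed at all. Remark 2.7 of [12] proposes keeping only the sets of at most $r$ items, and this is done in [11]. To our knowledge, it has not been known how large $r$ must be.

The question has three difficulties. First, a competing matrix need not share any structure of the true one, and its rows may be dense. Second, it comes with $2^k-1$ free attribute probabilities, which can far outnumber the retained margins. Third, unknown item parameters can conceal the logical relations among the items.

We show that the answer is of order $\sqrt k$. Suppose that each item of the true matrix requires at most $w$ attributes. The estimator is not told this.

- If the guessing probabilities are known, truncation at order $\lfloor\sqrt k\rfloor+2w^2+1$ identifies every matrix that the saturated $T$-matrix identifies (Theorems 2.5 and 3.1). No identity submatrix is needed, and the attributes may be arbitrarily dependent.
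- For every $Q$, orders below $(1-o(1))\sqrt k/w$ fail on an open set of attribute distributions (Theorem 2.6). Both ends of the range from $\sqrt k/w$ to $\sqrt k$ occur (Theorem 2.7).
- If all parameters are unknown, order $2\sqrt k+4w+1$ suffices under the necessary and sufficient conditions of [4] (Theorem 4.1). For almost every attribute distribution the leading constant is again one, under a mild condition on $Q$ (Theorem 4.2).

The square root comes from cover-free families [3, 9]. Erdős, Frankl and Füredi conjectured the least number of points on which such a family can have more sets than points. Their conjecture was recently proved, asymptotically by Huang and Liu [6] and in its strong form by Hu and Zhang [5]. We need an averaged bound of the same kind. We include a proof, but claim no novelty for its extremal consequences. The main new step is Proposition 6.6, which shows that relations among about $\sqrt k$ items determine the whole Boolean factorization.

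Section 2 introduces the model and treats known item parameters. Sections 3 and 4 allow unknown slipping and unknown guessing probabilities, respectively. Section 5 discusses the scope of the results. The theorems are proved in Section 6, and three combinatorial propositions are proved in the Appendix.

## 2. Model specifications and basic results

### 2.1. Basic model specifications

There are $k\ge2$ attributes and $m$ items, and both numbers are known. We write $[n]=\{1,\dots,n\}$.

*Attributes.* A subject has an unobserved profile $\mathbf A=(A^1,\dots,A^k)\in\{0,1\}^k$ with distribution $\mathbf p$.

*$Q$-matrix.* We identify row $i$ of $Q$ with the set $q_i\subseteq[k]$ of attributes that item $i$ requires. We identify column $a$ with the set $V_a\subseteq[m]$ of items that require attribute $a$. The ideal response to item $i$ is $\xi^i=\prod_{a\in q_i}A^a$.

*Responses.* Given $\mathbf A$, the responses $R^1,\dots,R^m$ are independent, with
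$$P(R^i=1\mid\mathbf A)=g_i+(c_i-g_i)\xi^i .$$
Here $g_i$ is the guessing probability and $1-c_i$ is the slipping probability.

The true parameter $\theta=(Q,c,g,\mathbf p)$ is assumed throughout to satisfy two conditions.

**C1.** $c_i>g_i$ for all $i$, and $\mathbf p\succ\mathbf 0$, that is, all profiles have positive probability.

**C2.** $Q$ has no zero column, and $1\le|q_i|\le w$ for all $i$, where $w\le k$.

A *candidate* $\theta'=(Q',c',g',\mathbf p')$ consists of any $m\times k$ binary matrix, any numbers $0\le g_i'\le c_i'\le1$, and any probability vector. Candidates need not satisfy C1 or C2. When a parameter is declared known, candidates must use its true value. Primes mark quantities belonging to a candidate. We write $Q'\sim Q$ if the matrices agree up to the order of their columns.

### 2.2. Estimation with a truncated $T$-matrix

The matrix $T_r(Q,c,g)$ has a column for each profile and a row for each $S\subseteq[m]$ with $1\le|S|\le r$. Its entries are $\prod_{i\in S}P(R^i=1\mid\mathbf A)$. The vector $T_r(Q,c,g)\mathbf p$ carries the same information as the margins of order $r$, that is, the joint distributions of all sets of at most $r$ responses. The matrix is saturated if $r\ge m$.

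Given $N$ independent subjects, let $\alpha_S$ be the proportion who answer every item of $S$ correctly. The truncated version of the estimator of [12] is the matrix $\hat Q_r$ in a candidate that minimizes
$$|T_r(Q',c',g')\mathbf p'-\alpha| .$$

**Definition 2.1.** Order $r$ *identifies $Q$ at $\theta$* if every candidate with
$$T_r(Q',c',g')\mathbf p'=T_r(Q,c,g)\mathbf p \tag{2.1}$$
has $Q'\sim Q$. It *identifies $Q$* if this holds for all $(c,g,\mathbf p)$ satisfying C1.

**Remark 2.1.** Suppose that order $r$ identifies $Q$ at $\theta$. The candidates with $Q'\not\sim Q$ form a compact set, so on that set the two sides of (2.1) are at distance at least some $\eta>0$. Thus $\hat Q_r\sim Q$ whenever $\alpha$ is at distance less than $\eta/2$ from its mean. By Hoeffding's inequality, $P(\hat Q_r\not\sim Q)\to0$ exponentially in $N$. Conversely, if (2.1) holds with $Q'\not\sim Q$, no design that shows each subject at most $r$ items can distinguish $\theta$ from $\theta'$.

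### 2.3. Example

Take three attributes and six items, with
$$Q=\begin{pmatrix}\mathcal I_3\\ \mathcal I_3\end{pmatrix},\qquad Q'=\begin{pmatrix}P\\ P\end{pmatrix},\qquad P=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$
Under $\mathbf p$, let the attributes be independent, each present with probability $1/3$. Under $\mathbf p'$, give probability $1/9$ to $(1,1,1)$, probability $2/9$ to each profile with two attributes, and probability $1/18$ to each remaining profile.

In both models, a subject is capable of a given item with probability $1/3$, and of two items with different rows with probability $1/9$. All margins of order two therefore agree, for any common $c$ and $g$. For three items with different rows, the probabilities are $1/27$ and $1/9$.

Each row of $P$ lies in the union of the other two, and it takes three items to see this. With seven attributes, the incidence matrix of the Fano plane hides such relations until order four.

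### 2.4. Basic results

We use the following notation.

- For $S\subseteq[m]$, let $q(S)=\bigcup_{l\in S}q_l$ and $\xi^S=\prod_{l\in S}\xi^l$.
- A set $S$, possibly empty, *covers* $i$ in $Q$ if $i\notin S$ and $q_i\subseteq q(S)$. The size of the cover $(S,i)$ is $|S|$.
- $Q$ is *complete* if it contains all $k$ unit rows. We then number the items so that $q_a=\{a\}$ for $a\in[k]$, and regard subsets of $[k]$ as sets of items as well.
- We put
$$r^*=\lfloor\sqrt k\rfloor+2w^2+1 .$$

**Definition 2.2.** A list of subsets of $[m]$ *generates* $Q$ if every column of $Q$ is a union of members of the list. The matrix $Q$ is *rigid* if $Q'\sim Q$ for every $m\times k$ matrix $Q'$ whose columns generate $Q$.

Rigidity is a convenient form of noiseless identifiability, the property characterized in [10]. Complete matrices are rigid, and so are many matrices without unit rows.

**Definition 2.3.** Let $t_k$ be the largest $t$ for which there is a $k\times k$ binary matrix, other than a permutation matrix, with no row contained in the union of fewer than $t$ other rows.

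**Proposition 2.4.** *We have $t_k^2-t_k+1\le k$. If a projective plane of order $s\ge2$ exists and $k\ge s^2+s+1$, then $t_k\ge s+1$. For $k=s^2+s+1$, the equality $t_k=s+1$ holds only if such a plane exists. In particular,*
$$(1-o(1))\sqrt k\le t_k<\sqrt k+\tfrac12 .$$

The first inequality can also be deduced from the theorem of [5]. We now state the main result for known item parameters.

**Theorem 2.5.** *Suppose that $c$ and $g$ are known. The following are equivalent.*

*(a) The saturated $T$-matrix identifies $Q$.*

*(b) $Q$ is rigid.*

*(c) Order $r^*$ identifies $Q$.*

No choice of test avoids the square root. Since the next theorem keeps $c$ and $g$ fixed, it also applies in Sections 3 and 4.

**Theorem 2.6.** *Let $1\le r<t_k/w$. For every $Q$ there are a matrix $Q'\not\sim Q$ and a nonempty open set of distributions $\mathbf p\succ\mathbf 0$ with the following property. For each $\mathbf p$ in the set, some $\mathbf p'\succ\mathbf 0$ satisfies*
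$$T_r(Q',c,g)\mathbf p'=T_r(Q,c,g)\mathbf p\qquad\text{for all }c,g .$$

For fixed $w$, neither theorem can be improved in its leading term.

**Theorem 2.7.** *Suppose that $c$ and $g$ are known.*

*(a) The smallest order that identifies every complete matrix satisfying C2, over all test lengths, is $\max(t_k+1,\,w-1)$.*

*(b) If all rows of $Q$ are unit vectors, the smallest order that identifies $Q$ is $t_k+1$.*

*(c) If every nonempty set of at most $w$ attributes is a row of $Q$, then order $\max(\lceil t_k/w\rceil,w)+1$ identifies $Q$.*

**Remark 2.2.** Proposition 2.4 and the example give the following values.

| $k$ | 3–6 | 7–12 | 13–20 | 21–30 | 31–42 |
|---|---|---|---|---|---|
| $t_k+1$ | 3 | 4 | 5 | 6 | 7 |

For $k=s^2+s+1$ with $s\ge2$, order $s+1$ identifies a test of single-attribute items if and only if there is no projective plane of order $s$.

The required order also matters when every subject answers every item, because it governs the sample size for weakly discriminating items. The analogous principle is known in multi-reference alignment [1]. With $c$ and $g$ known, (2.1) says that $E'\xi'^S=E\xi^S$ for $|S|\le r$, so identification depends only on $Q$ and $\mathbf p$.

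**Corollary 2.8.** *Fix a rigid $Q$ and $\mathbf p\succ\mathbf 0$, and let $r$ be the smallest order that identifies $Q$ at $\mathbf p$. Let $g_i=g_0\in(0,1)$ and $c_i=g_0+\delta$ be known, with $\delta\to0$.*

*If $N\delta^{2r}\to\infty$, then $Q$ can be estimated consistently. If $N\delta^{2r}\to0$, there is a candidate with $Q'\not\sim Q$ such that the total variation distance between the two laws of the $N$ complete response vectors tends to zero.*

*The exponent satisfies $2r\le2r^*$ for all $\mathbf p$, and $2r\ge2t_k/w$ on a nonempty open set.*

## 3. DINA model with unknown slipping parameters

We now take the most general setting of [12], in which $g$ is known and $c$ is unknown. The following condition appears there as a technical assumption.

**C3.** $|V_a|\ge2$ for all $a$.

**Theorem 3.1.** *Suppose that only $g$ is known. The following are equivalent.*

*(a) The saturated $T$-matrix identifies $Q$.*

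*(b) $Q$ is rigid and satisfies C3.*

*(c) Order $r^*$ identifies $Q$.*

*If $Q$ is complete and satisfies C3, then order $\max(t_k+2,\,w+1)$ identifies $Q$.*

**Remark 3.1.** By Theorem 2.7(a), the last bound is within two of the best possible. For example, take a complete test with twelve attributes, each used at least twice, and at most four attributes per item. Margins of order five suffice, however long the test is.

## 4. Extension to unknown guessing probabilities

Suppose that both $c$ and $g$ are unknown. Gu and Xu [4, Theorem 1] proved that $(Q,c,g,\mathbf p)$ is identified by the full distribution, at every parameter value, if and only if the following condition holds.

**C4.** $Q$ is complete, and the sets $D_a=V_a\setminus\{a\}$, $a\in[k]$, are distinct and have at least two elements each.

**Theorem 4.1.** *Suppose that $c$ and $g$ are unknown and C4 holds. If (2.1) holds with*
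$$r\ge\max(2t_k+2w,\ 4w+1),$$
*then $Q'\sim Q$, $c'=c$ and $g'=g$.*

The proof does not use the theorem of [4]. If a null set of attribute distributions is excluded, both the factor two and completeness can be removed. We need only rule out an attribute that takes part in almost the whole test.

**C5.** For each $a$, the items outside $V_a$ together require at least $2wr^*$ attributes.

For fixed $w$, this asks for $O(\sqrt k)$ of the $k-1$ other attributes.

**Theorem 4.2.** *Suppose that $c$ and $g$ are unknown. For each $Q$ there is a Lebesgue null subset of the probability simplex such that the following hold for all $\mathbf p$ outside it and all $c,g$ satisfying C1.*

*(a) If $Q$ is rigid and satisfies C5, then order $r^*$ identifies $Q$ at $\theta$.*

*(b) If $Q$ is complete and $k\ge\max(8,2w)$, then order $\max(t_k+2,\,w+1)$ identifies $Q$ at $\theta$.*

## 5. Discussion

For items of bounded complexity, the order of margins needed to learn the $Q$-matrix grows like $\sqrt k$ and does not grow with the length of the test. The $2^m-1$ rows of the saturated $T$-matrix can be replaced by $m^{O(\sqrt k)}$ rows. Booklets of $O(\sqrt k)$ items suffice, provided every such booklet is given to a growing number of subjects. Several limits of these conclusions should be noted.

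First, the lower bound concerns a search over all matrices, which is the notion of identifiability used in [4, 10, 12]. The competing matrix has some rows with at least $t_k$ ones. If candidates are themselves restricted to $w$ attributes per item, every cover contains one of size at most $w$, and the required order depends on $w$ alone. The square root is the cost of learning from the data that the test is simple.

Second, Theorem 2.6 provides an open set of difficult attribute distributions. Other distributions may need a lower order.

Third, we do not know whether the factor two in Theorem 4.1 is necessary. By Theorem 4.2(b), for fixed $w$ and large $k$ it can be needed to identify $Q$ only on a null set.

Finally, the results concern the information in the margins. They do not provide a fast algorithm for computing $\hat Q_r$, and low-order margins do not in general determine the whole vector $\mathbf p$.

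## 6. Proofs of the theorems

### 6.1. Several propositions and lemmas

Let $\theta'$ satisfy (2.1) for some $r\ge1$. Put
$$Y^i=\frac{R^i-g_i}{c_i-g_i},\qquad \gamma_i=\frac{g_i'-g_i}{c_i-g_i},\qquad \kappa_i=\frac{c_i'-g_i}{c_i-g_i}.$$
Given the profile, $Y^i$ has mean $\xi^i$ under $\theta$ and mean $\gamma_i+(\kappa_i-\gamma_i)\xi'^i$ under $\theta'$. Equality of the first margins gives $\gamma_i\le E\xi^i\le\kappa_i$. Hence
$$\gamma_i<1,\qquad\kappa_i>0 . \tag{6.1}$$
If $g$ is known, then $\gamma_i=0$. If $c$ is known, then $\kappa_i=1$.

The first lemma is an instance of the row transformation of the $T$-matrix used in [4, 12, 16].

**Lemma 6.1.** *Let $S$ cover $i$ in $Q'$. If $J$ is disjoint from $S\cup\{i\}$ and $|S|+|J|+1\le r$, then*
$$E\Big[\xi^J(\kappa_i-\xi^i)\prod_{l\in S}(\xi^l-\gamma_l)\Big]=0 . \tag{6.2}$$
*In particular, if $c$ and $g$ are known, every cover in $Q'$ of size at most $r-1$ is a cover in $Q$.*

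**Proof.** The statistic $(\kappa_i-Y^i)\prod_{j\in J}Y^j\prod_{l\in S}(Y^l-\gamma_l)$ involves at most $r$ items, so it has the same mean under both models. Under $\theta$, the mean is the left side of (6.2). Under $\theta'$, the conditional mean given the profile has the factor $\xi'^S(1-\xi'^i)=0$.

For the last assertion, take $J=\emptyset$. Then $E[\xi^S(1-\xi^i)]=0$, and $\mathbf p\succ\mathbf 0$ gives $q_i\subseteq q(S)$. ∎

Let $S$ cover $i$ in $Q'$, and put $S_0=\{l\in S:\gamma_l=0\}$. We say that $J$ *forces* $S$ if $J$ is disjoint from $S\cup\{i\}$ and $q(S)\subseteq q(J\cup S_0)$.

**Lemma 6.2.** *Assume C3. Suppose that $S$ covers $i$ in $Q'$, that $J$ forces $S$, and that*
$$|S|+|J|+1+|q_i\setminus q(J\cup S)|\le r . \tag{6.3}$$
*Then $\kappa_i=1$ and $q_i\subseteq q(J\cup S)$.*

**Proof.** For a forcing set, the integrand in (6.2) equals $\xi^{J\cup S}(\kappa_i-\xi^i)\prod_{l\in S}(1-\gamma_l)$. By (6.1),
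$$\kappa_i=P(\xi^i=1\mid\xi^{J\cup S}=1).$$
For each attribute in $q_i\setminus q(J\cup S)$, add to $J$ an item other than $i$ that requires it. The enlarged set still forces $S$, and (6.3) allows its use in (6.2). It gives $\kappa_i=1$. The original set $J$ then gives $q_i\subseteq q(J\cup S)$. ∎

**Lemma 6.3.** *Fix $S$, an item $i\notin S$, and $a\in q_i\setminus q(S)$. Let $h$ be the number of distinct nonempty sets $q_j\setminus q(S)$ with $j\notin V_a$. If $h>|S|$, then for all $\mathbf p$ outside a null set depending only on $(Q,S,i,a)$, the set $S$ does not cover $i$ in any candidate satisfying (2.1) with $r\ge|S|+2$.*

**Proof.** Choose items $j_1,\dots,j_h\notin V_a$ that give the $h$ sets. They lie outside $S\cup\{i\}$. A cover would imply (6.2) for $J=\emptyset,\{j_1\},\dots,\{j_h\}$.

Fix $\kappa_i$ and $(\gamma_l)_{l\in S}$ subject to (6.1). We then have $h+1$ homogeneous linear equations in $\mathbf p\in\mathbb R^{2^k}$. On the profiles that contain $q(S)$ and omit $a$, the integrands are distinct monomials multiplied by the nonzero constant $\kappa_i\prod_{l\in S}(1-\gamma_l)$. The equations are therefore independent.

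As the $|S|+1$ parameters vary, the solutions form a semialgebraic cone of dimension at most $2^k-(h+1)+|S|+1<2^k$. Such a cone meets the simplex in a null set. ∎

For complete $Q$, only three types of pairs $(S,i)$ need to be examined:

1. $S\cup\{i\}\subseteq[k]$ and $|S|\le t_k$;
2. $|S|=1$ and $i\in[k]$;
3. $i>k$ and $S\subsetneq q_i$.

**Lemma 6.4.** *Let $Q$ be complete. If every cover in $Q'$ of type 1 or 2 is a cover in $Q$, then after a column permutation $q'_a=\{a\}$ for $a\le k$ and $q'_j\subseteq q_j$ for $j>k$. If the same also holds for type 3, then $Q'\sim Q$.*

**Proof.** There is no cover of type 1 in $Q$, and hence none in $Q'$. By the definition of $t_k$, the first $k$ rows of $Q'$ form a permutation matrix, which we take to be the identity. If $j>k$ and $a\in q'_j$, then $\{j\}$ covers $a$ in $Q'$, so $a\in q_j$. If $q'_j\subsetneq q_j$, then $(q'_j,j)$ is a cover of type 3 in $Q'$ that is not a cover in $Q$. ∎

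The next two propositions handle general $Q$. They are proved in the Appendix.

**Proposition 6.5.** *Let $B_1,\dots,B_n$ be finite sets. Call a point shared if it lies in at least two of them, and let $v$ be the number of shared points. Let $\tau_a$ be the least number of sets $B_b$, $b\ne a$, whose union contains the shared points of $B_a$. Then*
$$v\ge\sum_{a:\,\tau_a>0}\frac{\tau_a^2}{n-1+\tau_a}.$$
*If equality holds and $\tau_a>0$, then $B_a$ has exactly $\tau_a$ shared points and meets each other set in exactly one point.*

**Proposition 6.6.** *Let $Q$ be rigid and satisfy C2, and put*
$$d=\lfloor\sqrt k\rfloor+w(2w-1)=r^*-w-1 .$$
*Let $Q'$ be any $m\times k$ binary matrix. If every cover in $Q'$ of size at most $d$ is a cover in $Q$, then $Q'\sim Q$.*

### 6.2. Proof of the theorems

**Proof of Theorem 2.5.** Clearly (c) implies (a). Lemma 6.1 and Proposition 6.6 show that (b) implies (c).

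Suppose that the columns of some $Q'\not\sim Q$ generate $Q$. Define
$$A'^x=\prod_{a:\,V'_x\subseteq V_a}A^a .$$
By generation, $a\in q_i$ if and only if $V'_x\subseteq V_a$ for some $x\in q'_i$. Hence $\xi'^i=\xi^i$ for all $i$. With $\mathbf p'$ the law of $\mathbf A'$, the two response distributions coincide. Thus (a) implies (b). ∎

**Proof of Theorem 2.6.** Let $t=t_k$, and let $P$ be a matrix as in Definition 2.3, with rows $P_1,\dots,P_k$. Define $Q'$ and a map $\phi$ on profiles by
$$q'_i=\bigcup_{a\in q_i}P_a,\qquad \phi(\mathbf A')^a=\prod_{x\in P_a}A'^x .$$
The ideal responses of $\mathbf A'$ under $Q'$ are those of $\phi(\mathbf A')$ under $Q$. Write $\phi\mathbf p'$ for the law of $\phi(\mathbf A')$.

Some row of $P$ has no point belonging to it alone, since otherwise $P$ would be a permutation matrix. That row has at least $t$ points. As $t>w$ and $Q$ has no zero column, $Q'$ has a row with more than $w$ ones. So $Q'\not\sim Q$.

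The image of $\phi$ contains $(1,\dots,1)$. It also contains the indicator of every $U\subseteq[k]$ with $|U|<t$, which is the image of the indicator of $\bigcup_{a\in U}P_a$.

Let $M_s(\mathbf p)$ be the vector of moments $E\prod_{a\in U}A^a$ with $1\le|U|\le s$. These vectors form a full-dimensional polytope, whose interior is $\{M_s(\mathbf p):\mathbf p\succ\mathbf 0\}$. Fix $\mathbf p'_0\succ\mathbf 0$. We claim that $M_t(\phi\mathbf p'_0)$ is an interior point.

If it is not, a supporting hyperplane gives a nonzero multilinear polynomial $f$ of degree at most $t$ that is nonnegative on $\{0,1\}^k$ and zero on the image of $\phi$. Since $f$ vanishes at all profiles with fewer than $t$ ones, its coefficients of degree below $t$ vanish. Its coefficients of degree $t$ are then its values at profiles with $t$ ones, so they are nonnegative. Their sum is $f(1,\dots,1)=0$. Thus $f=0$, a contradiction. It follows that some $\mathbf p_0\succ\mathbf 0$ satisfies
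$$M_t(\mathbf p_0)=M_t(\phi\mathbf p'_0). \tag{6.4}$$

No nonzero multilinear polynomial of degree below $t$ vanishes on the image of $\phi$. Hence $\{M_{t-1}(\phi\mathbf p'):\mathbf p'\succ\mathbf 0\}$ is open. By (6.4), it contains $M_{t-1}(\mathbf p)$ for all $\mathbf p$ near $\mathbf p_0$. Any $r$ items involve at most $rw\le t-1$ attributes of $Q$, so equality of these moments gives equality of the margins of order $r$. ∎

**Proof of Theorem 2.7.** Let $Q$ be complete, and let (2.1) hold with $r=\max(t_k+1,w-1)$. By Lemmas 6.1 and 6.4, we may assume that $q'_a=\{a\}$ for $a\le k$ and $q'_j\subseteq q_j$ for $j>k$. If an inclusion is strict, then $|q'_j|\le w-1\le r$, and
$$E\xi^j=E'\xi'^j=E'\prod_{a\in q'_j}Y^a=E\prod_{a\in q'_j}A^a>E\xi^j . \tag{6.5}$$
This contradiction proves the upper bounds in (a) and (b).

If all rows of $Q$ are unit vectors, take the matrix $Q'$ of the preceding proof. It is not equivalent to $Q$, because $P$ is not a permutation matrix. The derivation of (6.4) holds for every $t\ge1$ and shows that order $t_k$ does not identify $Q$. This proves (b).

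To finish (a), we show that order $w-2$ can fail when $w\ge3$. Let $Q$ consist of $\mathcal I_k$ and one more row $\{1,\dots,w\}$. In $Q'$, replace that row by $\{2,\dots,w\}$. Let $\mathbf p$ be uniform. Let $\mathbf p'$ agree with $\mathbf p$ on $\{A^1=1\}$, and spread its remaining mass uniformly over the profiles with $A^1=0$ and an odd number of zeros among $A^2,\dots,A^w$.

Under $\mathbf p'$, the two matrices give the same ideal responses almost surely. A product of ideal responses that includes the last item is supported on $\{A^1=1\}$, where $\mathbf p=\mathbf p'$. Any other product of at most $w-2$ ideal responses omits one of $A^2,\dots,A^w$, and the other $k-1$ attributes are uniform under both laws. So the margins of order $w-2$ agree.

For (c), the margins of order $w+1$ show that $\xi'^j=\prod_{a\in q_j}\xi'^a$ almost surely under $\mathbf p'$. Suppose that $(S,a)$ is a cover of type 1 in $Q'$. Choose a set $J$ of at most $\lceil t_k/w\rceil$ items with $q(J)=S$. Then
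$$E[\xi^J(1-A^a)]=E'[\xi'^J(1-\xi'^a)]=E'[\xi'^S(1-\xi'^a)]=0,$$
contrary to C1. Lemma 6.1 handles covers of type 2. Lemma 6.4 and (6.5) now give $Q'\sim Q$. ∎

**Proof of Corollary 2.8.** For $|S|\le r$, the sample mean of $\prod_{i\in S}Y^i$ has expectation $E\xi^S$ and variance at most $\delta^{-2r}/N$. Fit $(E'\xi'^S)_{|S|\le r}$ to these sample means by least squares. As in Remark 2.1, the candidates with $Q'\not\sim Q$ are separated from the truth by a positive distance, which here does not depend on $\delta$. This proves consistency when $N\delta^{2r}\to\infty$.

By the minimality of $r$, some $(Q',\mathbf p')$ with $Q'\not\sim Q$ has $E'\xi'^S=E\xi^S$ for all $|S|<r$. For $y\in\{0,1\}^m$,
$$P(\mathbf R=y)=E\prod_{i=1}^m\big[g_0^{y_i}(1-g_0)^{1-y_i}+(2y_i-1)\delta\xi^i\big].$$
These probabilities are bounded away from zero, and they differ between the two models by $O(\delta^r)$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is $O(\delta^{2r})$ per subject. Pinsker's inequality gives the second assertion. The bounds on $r$ follow from Theorems 2.5 and 2.6. ∎

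**Proof of Theorem 3.1.** Clearly (c) implies (a).

Assume (b). All $\gamma_l$ vanish, so $J=\emptyset$ forces every cover in $Q'$. Since $d+1+w=r^*$, Lemma 6.2 shows that every such cover of size at most $d$ is a cover in $Q$. Proposition 6.6 gives (c).

Assume (a). Then $Q$ is rigid by Theorem 2.5. Suppose that $V_a=\{i\}$. If $q_i$ contained another attribute $b$, replacing $V_b$ by $V_b\setminus\{i\}$ would give an inequivalent matrix whose columns generate $Q$. So $q_i=\{a\}$. For uniform $\mathbf p$, the response $R^i$ is then independent of the others. Replacing row $i$ by zero and $c_i$ by $(c_i+g_i)/2$ leaves the distribution unchanged, contrary to (a). Hence (b) holds.

For complete $Q$ and $J=\emptyset$, the left side of (6.3) is at most $t_k+2$, $3$ and $w+1$ for covers of types 1, 2 and 3, respectively. Lemmas 6.2 and 6.4 give the last assertion. ∎

**Proof of Theorem 4.1.** As in [4], we order the attributes by their columns. Write $a\prec b$ if $D_a\subsetneq D_b$, and let $U_a=\{b:a\prec b\}$. An item of $D_a$ requires $a$ and all of $U_a$, so $|U_a|\le w-1$. Whenever $b\not\preceq a$, C4 provides an item
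$$j(b,a)\in D_b\setminus D_a .$$
This item lies outside $[k]$, requires $b$, and does not require $a$. Note also that C4 implies C3.

*Step 1. After a column permutation,*
$$a\in q'_a\subseteq\{a\}\cup U_a\qquad(a\in[k]). \tag{6.6}$$

Let $S\subseteq[k]$ contain no $b\preceq a$, with $|S|\le t_k+w-1$. Then $S$ does not cover $a$ in $Q'$. Otherwise $J=\{j(b,a):b\in S\}$ would force $S$ with $a\notin q(J\cup S)$. This contradicts Lemma 6.2, since $2|S|+2\le r$.

Put $P_a=q'_a\setminus q'(U_a)$. Let $H\subseteq[k]\setminus\{a\}$ have at most $t_k$ elements, and let $H_1=\{b\in H:b\not\prec a\}$. By the preceding paragraph, there is a point $x\in q'_a\setminus q'(U_a\cup H_1)$. It lies in $P_a$ and in no $P_b$ with $b\in H_1$. If $b\prec a$, then $a\in U_b$, so $P_b$ is disjoint from $q'_a$. Thus $x\notin\bigcup_{b\in H}P_b$.

By Definition 2.3, the sets $P_a$ are the rows of a permutation matrix. Relabel the columns so that $P_a=\{a\}$. Then $a\in q'_a\subseteq\{a\}\cup q'(U_a)$, and (6.6) follows by induction downward from the maximal elements.

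Two families of covers in $Q'$ follow from (6.6). For $j>k$, the set $q'_j$ covers $j$. For $a\in q'_i\setminus q_i$, the set $\{i\}\cup U_a$ covers $a$.

*Step 2. For $j>k$, we have $|q_j\cup q'_j|\le2w$ and $\kappa_j=1$.*

Let $a\in q'_j\setminus q_j$ and $S=\{j\}\cup U_a$. Suppose that no $b\in U_a$ has $D_b=D_a\cup\{j\}$. Form $J$ from the items $q_j\setminus U_a$ and one item of $D_b\setminus(D_a\cup\{j\})$ for each $b\in U_a$. Then $J$ forces the cover $(S,a)$, and $a\notin q(J\cup S)$. The left side of (6.3) is at most $3w+1$, so Lemma 6.2 is contradicted.

Hence $D_a=D_b\setminus\{j\}$ for some $b\in q_j$. The sets $D_a$ are distinct, so $b$ determines $a$. This gives $|q'_j\setminus q_j|\le w$.

Now take the cover $(q'_j,j)$, and let $J$ contain one item of $D_a\setminus\{j\}$ for each $a\in q'_j$. This set forces the cover, and the left side of (6.3) is at most
$$2|q'_j|+1+|q_j\setminus q'_j|\le4w+1 . \tag{6.7}$$
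Thus $\kappa_j=1$.

*Step 3. For each $b\in[k]$, we have $b\in q'_j$ for all $j\in D_b$, and $\gamma_b=0$.*

Assume both statements for all $a\prec b$. Fix $j\in D_b$, and consider the cover $(S,j)$ with $S=q'_j$.

Suppose that $b\notin S$. Since $\gamma_a=0$ for $a\prec b$, the set $J=\{j(a,b):a\in S,\ a\not\preceq b\}$ forces $S$. But $b\in q_j\setminus q(J\cup S)$, which contradicts Lemma 6.2 by (6.7). So $b\in S$.

Next apply (6.2) with $J=\{j(a,b):a\in S\cup q_j,\ a\not\preceq b\}$. This uses at most $4w$ items. Put $F=\xi^{J\cup(S\setminus\{b\})}$, a product of attributes other than $b$. The integrand vanishes unless $F=1$, again because $\gamma_a=0$ for $a\prec b$. By induction, each $a\prec b$ in $q_j$ belongs to $S$, so $F=1$ implies $\xi^j=A^b$. Using $\kappa_j=1$ and dividing by the nonzero factors $1-\gamma_l$, we obtain
$$0=E[F(A^b-\gamma_b)(1-A^b)]=-\gamma_b\,E[F(1-A^b)].$$
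Hence $\gamma_b=0$.

*Step 4. Conclusion.*

We now have $q_i\subseteq q'_i$ for every item $i$. Suppose that $a\in q'_i\setminus q_i$, and let $S=\{i\}\cup U_a$. Since $\gamma_b=0$ for $b\le k$, the set $J=q_i\setminus S$ forces the cover $(S,a)$. The left side of (6.3) is at most $2w+2$, and $a\notin q(J\cup S)$. This contradicts Lemma 6.2. Hence $Q'=Q$.

Finally, let $j>k$ and $a\in q_j$. The cover $(\{j\},a)$ is forced by choosing one item of $D_b\setminus\{j\}$ for each $b\in q_j$. So $\kappa_a=1$. Equation (6.2) with $J=\emptyset$ then reads $-\gamma_jP(A^a=0)=0$. Every $a\le k$ and every $j>k$ occurs in such a pair. Thus all $\kappa_i=1$ and all $\gamma_i=0$, that is, $c'=c$ and $g'=g$. ∎

**Proof of Theorem 4.2.** Exclude the finitely many null sets given by Lemma 6.3.

For (a), let $|S|\le d$, $i\notin S$ and $a\in q_i\setminus q(S)$. By C5, the sets $q_j\setminus q(S)$ with $j\notin V_a$ have a union of size at least $2wr^*-w|S|$. Each has at most $w$ elements, so $h\ge2r^*-|S|>|S|$. Since $d+2\le r^*$, Lemma 6.3 shows that $S$ does not cover $i$ in $Q'$. Proposition 6.6 now applies.

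For (b), the unit rows give $h\ge k-1-|q(S)|$. Proposition 2.4 and $k\ge8$ give $k\ge2t_k+2$. We also have $k-w\ge4$ and $k\ge2w$. These three inequalities give $h>|S|$ for pairs of types 1, 2 and 3, respectively. In each case $|S|+2\le\max(t_k+2,w+1)$. Lemmas 6.3 and 6.4 complete the proof. ∎

## Appendix: Technical proofs

The *transversal number* of a finite family of nonempty sets, called edges, is the least number of vertices that meet every edge. The family is *critical* if deleting any edge lowers this number. It is *connected* if it cannot be split into two nonempty subfamilies with disjoint unions. We use the following hypergraph form of a theorem of Gallai; see [14] or, in dual form, [13, Section 2].

> A connected critical family with transversal number $\tau$ has at least $2\tau-1$ edges.

**Proof of Proposition 6.5.** Consider a family of $e$ nonempty edges, with repetitions allowed, on $M$ vertices. Let $\tau\ge1$ be its transversal number, and put $W=\sum_E1/(|E|+1)$. We show by induction on $e$ that
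$$(M+\tau)W\ge\tau^2, \tag{A.1}$$
with equality only if the edges partition the vertices.

If $\tau=1$, this follows from $|E|\le M$. If the family is not critical, delete an edge without changing $\tau$; induction gives strict inequality.

If the family is not connected, split the vertices and edges into two parts. The quantities $M$, $\tau$ and $W$ are additive. Induction and the Cauchy–Schwarz inequality give
$$(M+\tau)W\ge\Big(\sum_{s=1}^2\sqrt{(M_s+\tau_s)W_s}\Big)^2\ge\tau^2 .$$
Equality requires equality in both parts.

There remains a connected critical family with $\tau\ge2$, for which $e\ge2\tau-1$. Averaging over the vertices, we find a vertex $u$ with
$$\sum_{E\ni u}\frac1{|E|+1}\ge\frac1M\sum_E\frac{|E|}{|E|+1}=\frac{e-W}{M}>0 .$$
Deleting the edges through $u$ leaves transversal number $\tau-1$. By induction,
$$(\tau-1)^2\le(M+\tau-1)\Big(W-\frac{e-W}{M}\Big)<(M+\tau-1)W-(e-W)=(M+\tau)W-e .$$
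Since $e\ge2\tau-1$, (A.1) holds strictly. This completes the induction.

Now fix $a$ with $\tau_a>0$. Take as vertices the $n-1$ indices $b\ne a$. For each shared point $x\in B_a$, take the edge $\{b\ne a:x\in B_b\}$. The transversal number is $\tau_a$. If $\deg x$ denotes the number of sets containing $x$, then (A.1) gives
$$\sum_{x\in B_a\text{ shared}}\frac1{\deg x}\ge\frac{\tau_a^2}{n-1+\tau_a}.$$
The left sides sum to $v$. In the case of equality, the edges partition the indices $b\ne a$, which is the last assertion. ∎

**Proof of Proposition 6.6.** Call a pair $(i,a)$ with $a\in q_i$ *bad* if no column of $Q'$ satisfies $i\in V'_x\subseteq V_a$. If there is no bad pair, the columns of $Q'$ generate $Q$, and rigidity gives $Q'\sim Q$.

Suppose then that the set $Z$ of attributes occurring in bad pairs is nonempty. For each $a\in Z$ choose a bad pair $(i_a,a)$, and let $L=\{i_a:a\in Z\}$.

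*Step 1. The items of $L$ use few columns of $Q'$.*

A rigid matrix cannot be generated by fewer than $k$ sets. Otherwise we could pad the list to length $k$ either with copies of $\emptyset$ or with copies of $[m]$. This would give two inequivalent matrices whose columns generate $Q$.

Consider the list consisting of the sets $V_a$ with $a\in q(L)$ and the sets $V'_x$ with $x\notin q'(L)$. We claim that it generates $Q$. If $b\notin q(L)$, then $b\notin Z$, so $V_b$ is a union of columns of $Q'$. These columns are disjoint from $L$ because $V_b$ is, so they belong to the list. This proves the claim.

Hence $|q(L)|+k-|q'(L)|\ge k$, and so
$$|q'(L)|\le|q(L)|\le w|Z| . \tag{A.2}$$

*Step 2. A large part of $L$ has an identity pattern in $Q$.*

Join distinct $a,b\in Z$ if $b\in q_{i_a}$ or $a\in q_{i_b}$. This graph has at most $(w-1)|Z|$ edges. By Turán's theorem, it has an independent set $Z_0$ of size $n\ge|Z|/(2w-1)$. For distinct $a,b\in Z_0$ we have $i_b\notin V_a$.

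Apply the notation of Proposition 6.5 to the sets $B_a=q'_{i_a}$, $a\in Z_0$. Let $\pi_a$ be the number of points of $B_a$ that are not shared. Let $\bar\pi$ and $\bar\tau$ denote averages over $Z_0$. By (A.2),
$$\frac vn+\bar\pi\le\frac{|q'(L)|}{n}\le w(2w-1). \tag{A.3}$$

*Step 3. One of these items has a short cover in $Q'$ that is not a cover in $Q$.*

Proposition 6.5 and the convexity of $x^2/(n+x)$ give $v\ge n\bar\tau^2/(n+\bar\tau)$. Thus $\bar\tau^2\le v+(v/n)\bar\tau$, which implies $\bar\tau\le\sqrt v+v/n$. Since $v\le k$, (A.3) gives
$$\bar\tau+\bar\pi\le\sqrt k+w(2w-1).$$
So some $a\in Z_0$ has $\tau_a+\pi_a\le d$.

The shared points of $B_a$ lie in the $Q'$-rows of $\tau_a$ items $i_b$, all outside $V_a$. For each remaining point $x\in B_a$, badness gives $V'_x\not\subseteq V_a$, so $x$ lies in the $Q'$-row of some item outside $V_a$. Together, these at most $d$ items cover $i_a$ in $Q'$. None of them requires $a$ in $Q$, so they do not cover $i_a$ in $Q$. This contradicts the hypothesis. ∎

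**Proof of Proposition 2.4.** Let $P$ be a matrix as in Definition 2.3 for a given $t$. We may assume that $t\ge2$. As long as some row contains a point lying in no other remaining row, delete that row and that point. At each stage, the $n$ remaining rows are subsets of the $n$ remaining points.

Suppose that all rows are deleted. The last row deleted is a singleton. Since $t\ge2$, its point lies in no other row. The row deleted before it is then also a singleton, and so on. Thus $P$ is a permutation matrix, which is excluded.

The process therefore stops with $n\ge1$ rows, all of whose points are shared. For each of them $\tau_a\ge t$. Proposition 6.5 gives
$$n\ge v\ge\frac{nt^2}{n-1+t},$$
so $k\ge n\ge t^2-t+1$.

If $k=t^2-t+1$, equality holds throughout. Then $P$ has $k$ rows of size $t$ on $k$ points, and any two rows meet in exactly one point. For $t\ge3$, this is the incidence matrix of a projective plane of order $t-1$.

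Conversely, a line of a plane of order $s$ has $s+1$ points and meets each other line once, so it is not covered by $s$ other lines. The direct sum of the incidence matrix and an identity matrix shows that $t_k\ge s+1$ for all $k\ge s^2+s+1$. Planes exist for every prime $s$, and the prime number theorem supplies an admissible prime $s=(1-o(1))\sqrt k$. ∎
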